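\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx,framed}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Reg}{\textnormal{Regret}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\Prune}{\textnormal{\textsc{Prune}}}
\newcommand{\Draw}{\textnormal{\textsc{Draw}}}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}

\begin{document}

\title{Nearly Tight Memory-Regret Bounds for \\ Streaming Dueling Bandits}
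\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dueling bandits with a Condorcet winner when the $K$ arms arrive in a stream, the learner makes $B$ passes, and only the $M$ arms in memory can be compared.
With numerical rewards, two stored arms and $O(\log\log T)$ passes give nearly the unconstrained regret $\sqrt{KT}$.
We show that this fails for comparisons. The minimax regret is governed by the product $BM$ and has \emph{two} thresholds.
It is $\sqrt{KT}+T/(BM)$ when $BM$ is below $\sqrt K$, it is $\sqrt{KT}+(K/(BM))^{1/3}T^{2/3}$ when $BM$ is between $\sqrt K$ and $K$, and it is $\sqrt{KT}$ when $BM$ is above $K$.
The rates and the thresholds are tight up to a factor $T^{o(1)}$ whenever $B\to\infty$.
Our approach adapts the reduction of Li, Zhang, Wang and Li from regret minimization to a sequence of $\epsilon$-optimal arm identification tasks.
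It also yields a batched algorithm with regret $O(T^{\eta}\sum_{\Delta_x>0}1/\Delta_x)$ and a constant number of batches, for every fixed $\eta>0$.
Earlier batched bounds under the Condorcet assumption alone were quadratic in $K$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Dueling bandits model sequential decisions in which the only feedback is a preference between two alternatives, as in the evaluation of rankers, recommenders and language models \cite{YBKJ12}.
In each of $T$ rounds the learner chooses two of $K$ arms and sees the outcome of a noisy comparison.
The standard assumption is that one arm, the Condorcet winner, beats every other arm with probability above $1/2$.
The learner's regret accumulates the margins by which this arm beats the chosen ones.

When every pair can be compared at any time, the minimax regret has order $\sqrt{KT}$, just as for numerical rewards \cite{DHSSZ15,SG22}.
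An arm may be a large object, however, and two models can be compared only while both are loaded.
The streaming model of bandits \cite{AW20,AKP22} describes this constraint.
Arms arrive one by one, at most $M$ are stored at a time, and a discarded arm is unavailable until the next of $B$ passes.

For numerical rewards the cost of streaming is well understood.
Let $\alpha_B=2^B/(2^{B+1}-1)$.
Agarwal, Khanna and Patil \cite{AKP22} identified the rate $T^{\alpha_B}$.
Li, Zhang, Wang and Li \cite{LZWL23} obtained the dependence $K^{1-\alpha_B}$ on the number of arms by treating each pass as an $\epsilon$-optimal arm identification task.
He, Ye and Zhang \cite{HYZ25} covered all memory sizes.
These works find that raising the memory from two arms to $o(K/B)$ arms gains almost nothing.
For comparisons, constant memory suffices to find the best arm when the arms are totally ordered and well separated \cite{AW20}.
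To our knowledge, the memory-regret trade-off under the Condorcet assumption has remained open.
Batched dueling algorithms \cite{AGN22a,AGN22b} can be run on a stream, but doing so takes $BM=\Omega(K)$, and their regret is polynomially suboptimal in $K$.

\begin{table}[t]
\centering
\caption{Regret for streaming dueling bandits as $B\to\infty$, where $\Lambda=T^{o(1)}$. The previous upper bounds come from running a batched algorithm on the stream. The instance-dependent lower bound holds for some instances.}
\label{tab:results}
\vspace{0.08in}
\renewcommand{\arraystretch}{1.7}
\resizebox{\linewidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
& \textbf{Previous LB} & \textbf{Previous UB} & \textbf{Our LB} (Theorems \ref{the:worst}, \ref{the:linear}) & \textbf{Our UB} (Theorems \ref{the:upper}, \ref{the:instance})\\
\hline
$BM\le\sqrt K/32$ & $\sqrt{KT}\,T^{o(1)}$ & N/A & $\Omega\big(\sqrt{KT}+\frac{T}{BM}\big)$ & $\Lambda\big(\sqrt{KT}+\frac{T}{BM}\big)$\\
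\hline
$\Lambda\sqrt K\le BM\le K/64$ & $\sqrt{KT}\,T^{o(1)}$ & N/A & $\Omega\big(\sqrt{KT}+(\frac{K}{BM})^{1/3}T^{2/3}\big)$ & $\Lambda\big(\sqrt{KT}+(\frac{K}{BM})^{1/3}T^{2/3}\big)$\\
\hline
$BM\ge\Lambda K$ & $\sqrt{KT}\,T^{o(1)}$ & $K\sqrt T\,T^{o(1)}$ \cite{AGN22a} & $\Omega(\sqrt{KT})$ & $\Lambda\sqrt{KT}$\\
\hline
Instance-dependent, $BM\ge\Lambda K$ & $\Omega\big(\sum_x\frac1{\Delta_x}\big)$ \cite{YBKJ12} & $KT^{o(1)}\sum_x\frac1{\Delta_x}$ \cite{AGN22a} & N/A & $\Lambda\sum_x\frac1{\Delta_x}$\\
\hline
\end{tabular}}
\end{table}

\paragraph{Our Contributions.}
We determine the trade-off up to subpolynomial factors whenever the number of passes tends to infinity, however slowly. Table \ref{tab:results} lists the results.

Our lower bounds show that memory matters at every scale.
If $BM\le\sqrt K/32$, the regret is $\Omega(T/(BM))$, which is linear in the horizon.
If $BM\le K/64$, it is $\Omega((K/(BM))^{1/3}T^{2/3})$, so extra passes do not improve on the exponent that a single pass achieves with numerical rewards.
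Beyond this point the exponents $\alpha_r$ reappear, but going below $\alpha_r$ takes $\Omega(rK/M)$ passes.
In particular, for fixed $K$ and $M\le K/4$, regret $\sqrt T\,\textnormal{polylog}(T)$ takes $\Theta((K/M)\log\log T)$ passes.

We match the three regimes with one algorithm.
The difficulty is that a bad arm may lose to nobody except the unknown winner, so a nearly optimal arm is of no use in recognizing it.
We search for the arms that can eliminate others by multiplicative reweighting.
Since these arms may be bad themselves, each step of the search is preceded by a coarser identification task.
The accuracy schedule of \cite{LZWL23} keeps this recursion shallow.
The algorithm works in few batches, and it removes a factor $K$ from the batched bound of \cite{AGN22a} at the price of a weaker dependence on the number of batches.

\paragraph{Notations.}
We write $[n]=\{1,\ldots,n\}$ and $a_+=\max\{a,0\}$.
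Vectors and matrices are bold, and $\|\bw\|$ is the sum of the entries of a nonnegative vector.
The uniform distribution on a nonempty set $U$ is $\bnu_U$.
The logarithm $\log$ has base $2$, and $\alpha_r=2^r/(2^{r+1}-1)$.
Constants hidden by $O$ and $\Omega$ are universal unless a parameter is said to be fixed.

\section{Problem Setup}
\label{sec:problem}
There are $T$ rounds and a set $\cK=[K]$ of arms, with $T\ge K\ge16$.
An instance is a matrix $\bG\in[-\frac12,\frac12]^{K\times K}$ with $G(x,y)=-G(y,x)$.
In round $t$ the learner duels two arms $x_t,y_t$, possibly equal, and $x_t$ wins with probability $\frac12+G(x_t,y_t)$ independently of the past.
We assume that there is a Condorcet winner $x^*$, meaning that $G(x^*,x)>0$ for all $x\ne x^*$.
The gap of $x$ is $\Delta_x=G(x^*,x)$, and $x$ is \emph{$\epsilon$-optimal} if $\Delta_x\le\epsilon$.
For an algorithm $\cA$, let
\[
\Reg(\cA,\bG)=\E\sum_{t=1}^T\frac{\Delta_{x_t}+\Delta_{y_t}}2 ,
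\]
and let $\Reg(\cA)$ be its supremum over instances and stream orders.

Our lower bounds use instances in which only $G(x^*,x)\ge0$ holds.
This loses nothing. The zeros off the diagonal in the row of $x^*$ can be replaced by an arbitrarily small positive number, and the expected regret over $T$ rounds is continuous in $\bG$.

The stream consists of $B$ passes, each listing every arm once together with its index.
The memory has $M$ slots, where $2\le M\le K$, and an arriving arm occupies one of them.
Before each round the learner may read and discard any number of arms. It may duel only arms that are in memory.
These limits must hold for every sequence of outcomes.
Our upper bounds allow an arbitrary order in each pass, while our lower bounds use the order $1,\ldots,K$ in every pass.

As in \cite{AW24,KW25}, memory counts stored arms, and statistics of past duels are free.
In the stricter convention of \cite{LZWL23,HYZ25}, everything about a discarded arm is forgotten.
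Our lower bounds hold under both conventions. Our algorithms keep counters for each arm and use the first.

\section{Worst-Case Lower Bound}
\label{sec:worst}
This section treats the threshold at $BM\approx K$. The proofs are in Appendix \ref{app:worst}.

\begin{theorem}
\label{the:worst}
Every algorithm $\cA$ with $B$ passes and $M$ slots satisfies the following.
\begin{enumerate}
\item[(i)] $\Reg(\cA)=\Omega(\sqrt{KT})$.
\item[(ii)] If $BM\le K/64$, then $\Reg(\cA)=\Omega\big((K/(BM))^{1/3}\,T^{2/3}\big)$.
\item[(iii)] If $M\le K/4$ and $BM<rK/32$ for an integer $r\ge1$, then $\Reg(\cA)=\Omega(T^{\alpha_r})$.
\end{enumerate}
\end{theorem}

Part (i) is the classical bound, which we include because it follows in one line from our lemmas.
The other parts come from two obligations that a learner has when all the duels it has seen look fair.
First, it must play every arm many times, since any arm might beat all the others by a small margin.
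Second, before it plays an arm many times, it must compare that arm with every other arm, since any one of them might be a winner that beats this arm alone.

The idea of \cite{LZWL23} is to view a low-regret algorithm as solving identification tasks with accuracies $\epsilon_1>\epsilon_2>\cdots$.
Task $p$ plays each arm about $\epsilon_p^{-2}$ times, while its gap is only known to be at most $\epsilon_{p-1}$, so the regret limits the ratio $\epsilon_{p-1}/\epsilon_p^2$.
The same chain arises here.
The difference is that each task must now bring a constant fraction of all \emph{pairs} together in memory, and one pass brings together fewer than $KM$ pairs.

\subsection{Lower Bound for $\epsilon$-Optimal Arms Identification}
Let $\PP_0$ be the law of the run on the instance $\bG=\boldsymbol 0$.
Among the first $t$ rounds, let $N_x(t)$ be the number in which $x$ is played, and $N_{ux}(t)$ the number in which $u$ duels $x$.
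Fix $\delta=1/100$ and $c_0=\delta^2/16$.
The following two lemmas express the two obligations.

\begin{lemma}[The identification setting]
\label{lem:ident}
Suppose $\rho>0$ and $\Reg(\cA)\le c_0\rho$. If $1\le n\le T/2$ and $\rho\sqrt n\le T$, then $\PP_0[N_x(T)\le n]\le\delta$ for every arm $x$.
\end{lemma}

\begin{lemma}[The detection setting]
\label{lem:detect}
Suppose $\rho>0$ and $\Reg(\cA)\le c_0\rho$. For all $n\ge1$ and all arms $u\ne x$,
\[
\PP_0\big[\exists t\le T:\ N_x(t)>\rho\sqrt n\ \text{ and }\ N_{ux}(t)\le n\big]\le\delta .
\]
\end{lemma}

Iterating Lemma \ref{lem:detect} gives the sample sizes $n_0=1$ and $n_p=\rho\sqrt{n_{p-1}}$, which play the role of $\epsilon_p^{-2}$.
We show that advancing from $n_{p-1}$ to $n_p$ takes $\Omega(K^2/M)$ reads in expectation, and part (iii) follows.

\subsection{The Hard Distribution for the Worst-Case Lower Bound}
When $BM$ is much smaller than $K$, the learner cannot finish even the first task.
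A typical arm meets only $O(BM)$ others, so a winner can beat about $K/(BM)$ arms without being noticed.

\begin{framed}
\noindent\textbf{Distribution $\mathcal D^{\textnormal{hidden}}_D$.} Given an integer $D<K$:
\begin{enumerate}
\item Choose an arm $u$ and a set $V\subseteq\cK\setminus\{u\}$ of size $D$ uniformly at random.
\item Set $G(u,x)=\frac12=-G(x,u)$ for $x\in V$, and set all other entries to $0$. The winner is $u$.
\end{enumerate}
\end{framed}

A learner that plays most arms $n$ times has regret $\Omega(Dn)$ on this distribution.
A learner that does not has regret $\Omega(T/\sqrt n)$ by Lemma \ref{lem:ident}.
Balancing the two gives part (ii).

\section{Linear Lower Bound}
\label{sec:linear}
Below the second threshold, the learner cannot reliably find even a $\frac14$-optimal arm, however many duels it makes.

\begin{theorem}
\label{the:linear}
If $BM\le\sqrt K/32$, then every algorithm $\cA$ with $B$ passes and $M$ slots satisfies
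\[
\Reg(\cA)\ge\frac{T}{1024\,BM}.
\]
\end{theorem}

To be sure that an arm is good, the learner must show that none of the arms beating it is the winner.
We split the stream into two parts and orient a point-line incidence graph between them.
An edge can be observed only if one of its ends is carried in memory from one part to the other, and at most $2BM$ arms are ever carried.
Since two vertices have at most one common neighbor, the carried arms rule out only some of the arms that beat any given arm.
The proof is in Appendix \ref{app:linear}.

\section{Upper Bound}
\label{sec:upper}
Our algorithm has an integer parameter $d$ with $1\le d\le\lceil\log\log T\rceil$.
For a sufficiently large universal constant $c$, put
\[
\Gamma=2^{cd^2},\qquad \Lambda=\Gamma\cdot\big(T^{2^{-d}}\log T\big)^c .
\]

\begin{theorem}
\label{the:upper}
Let $B\ge\Gamma$. There are algorithms with $B$ passes and $M$ slots such that
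\[
\Reg(\cA)\le
\begin{cases}
\Lambda\big(\sqrt{KT}+T/(BM)\big) & \text{for all } M,\\[2pt]
\Lambda\big(\sqrt{KT}+(K/(BM))^{1/3}T^{2/3}\big) & \text{if } BM\ge\Lambda\sqrt K,\\[2pt]
\Lambda\sqrt{KT} & \text{if } BM\ge\Lambda K.
\end{cases}
\]
\end{theorem}

For fixed $\eta>0$, a constant $d$ gives a constant $\Gamma$ and $\Lambda=O(T^\eta)$.
If $B\to\infty$, we can let $d\to\infty$ and obtain $\Lambda=T^{o(1)}$.
The largest value of $d$ makes both $\Gamma$ and $\Lambda$ at most $2^{O((\log\log T)^2)}$.

These algorithms use at most $\Gamma$ \emph{batches}, where all duels of a batch are chosen before any of their outcomes is seen.
The same holds for the following instance-dependent version.

\begin{theorem}
\label{the:instance}
There is an algorithm with at most $\Gamma$ batches such that every instance satisfies
\[
\Reg(\cA,\bG)\le\Lambda\sum_{x\ne x^*}\frac1{\Delta_x}.
\]
It can be run with $B$ passes and $M$ slots whenever $BM\ge\Lambda K$.
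\end{theorem}

Finally, Theorem \ref{the:worst}(iii) gives the right number of passes for each exponent of $T$, up to a constant factor.
This follows from all-pairs elimination \cite{AGN22a} with the schedule of \cite{LZWL23}.

\begin{theorem}
\label{the:pairs}
If $BM\ge7rK$ for an integer $r\ge1$, then some algorithm with $B$ passes and $M$ slots has $\Reg(\cA)=O(rK^2T^{\alpha_r}\log T)$.
\end{theorem}

The algorithms and their analysis are in Appendix \ref{app:ub}.

\section{Related work}
\label{sec:related}
\paragraph{Streaming Bandits.}
Regret with numerical rewards was studied for one pass in \cite{MPK21,Wan23} and for several passes in \cite{AKP22,LZWL23,HYZ25}.
A trade-off between bits of memory and the number of batches appears in \cite{HLZH26}.
Two pulls simulate a duel with $G(x,y)=(\mu_x-\mu_y)/2$, so lower bounds for rewards carry over to duels.
They cannot exceed $\sqrt{KT}\,T^{o(1)}$ as $B\to\infty$.

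The work closest to ours in method is \cite{LZWL23}.
We take from it the decomposition into identification tasks and the choice of accuracies that equalizes their costs, but we use none of its theorems.
There, one task corresponds to one pass, and one stored arm carries its result to the next task.
Here, a task in the lower bound spans $\Omega(K/M)$ passes, and the tasks in the algorithm are nested.
Doubly exponential schedules go back to batched bandits \cite{PRCS16,GHRZ19}.
Changes of measure from a reference instance are used for streaming bandits in \cite{HYZ25}, and our stopping times resemble the cover times of \cite{SX19}.

\paragraph{Dueling Bandits.}
The problem was introduced under transitivity assumptions \cite{YBKJ12}, and later work requires only a Condorcet winner \cite{ZWMR14}.
With unrestricted access, regret $\tilde O(\sqrt{KT})$ \cite{DHSSZ15,SG22} and $O(\sum_{x\ne x^*}\log T/\Delta_x)$ \cite{SG22} are achievable.
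For $n$ batches, \cite{AGN22a} gives regret $\tilde O(KT^{1/n}\sum_{x\ne x^*}1/\Delta_x)$ under the Condorcet assumption, a factor $K$ above its lower bound for equal gaps, and better bounds under transitivity.
The follow-up \cite{AGN22b} achieves $O(K^2\log^2K+K\log T)$ for fixed gaps with $O(\log T)$ batches.
That bound is better than Theorem \ref{the:instance} for fixed $K$ and $T\to\infty$. Ours is better when $K=T^{\Omega(1)}$.

\paragraph{Pure Exploration and Optimization in Streams.}
Best arm identification with few stored arms is studied in \cite{AW20,JHTX21,AW24,KW25}, and with comparisons between ordered arms in \cite{AW20,FOP20}.
Our reweighting step is modeled on Clarkson's algorithm for linear programming \cite{Cla95} and on its streaming version with large multipliers \cite{AKZ19}.
Our elimination step is a form of sample-and-prune \cite{KMVV13}.
The incidence graph behind Theorem \ref{the:linear} is the classical dense graph without $4$-cycles.

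\section{Discussion and Conclusion}
\label{sec:conclusion}
We have shown that the regret of streaming dueling bandits is governed by the product of memory and passes, with thresholds near $\sqrt K$ and $K$.
The first is the point at which a single arm can be certified to be good. The second is the point at which all bad arms can be found.

Our results leave three things open.
The factor $\Lambda$ is subpolynomial but not polylogarithmic, so we do not determine the regret within a factor $\Lambda$ of a threshold, or the exact exponents for a fixed small $B$.
Our algorithms keep statistics about discarded arms, and the regret may be larger when this is forbidden.
Theorem \ref{the:linear} relies on the order of the stream, and the first threshold may move when the order is random.

\newpage
\newpage
\appendix

\section{Proof of Worst-Case Lower Bound}
\label{app:worst}

\subsection{Proof of Lemmas \ref{lem:ident} and \ref{lem:detect}}
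Let $\mathcal E$ be the event in the lemma, and put $\epsilon=\delta/(4\sqrt n)$. We define an alternative instance $\bG$ for each lemma. All pairs not mentioned are tied.

For Lemma \ref{lem:ident}, let $G(x,y)=\epsilon$ for all $y\ne x$, so that $x$ is the winner.
On $\mathcal E$, at least $T/2$ rounds do not involve $x$, and the realized regret is at least $\epsilon T/2\ge\epsilon\rho\sqrt n/2$.

For Lemma \ref{lem:detect}, let $G(u,x)=\epsilon$, and take $u$ as the winner.
Each round that involves $x$ costs at least $\epsilon/2$, so on $\mathcal E$ the realized regret is again at least $\epsilon\rho\sqrt n/2$.

In both cases $\epsilon\rho\sqrt n/2=\delta\rho/8$, so Markov's inequality gives $\PP_{\bG}[\mathcal E]\le8c_0/\delta=\delta/2$.

Now generate the outcomes of all duels on untied pairs, in the order in which they occur, from a single sequence of independent bits.
The bits have mean $\frac12+\epsilon$ under $\PP_{\bG}$ and mean $\frac12$ under $\PP_0$. All other randomness has the same law under both.
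If the run ever requests bit number $\lfloor n\rfloor+1$, then $\mathcal E$ is already decided.
Thus $\mathcal E$ depends on the sequence only through its first $\lfloor n\rfloor$ bits.
Each bit contributes KL divergence at most $4\epsilon^2$, so Pinsker's inequality gives
\[
\PP_0[\mathcal E]\le\PP_{\bG}[\mathcal E]+\epsilon\sqrt{2n}\le\delta .
\]
This proves both lemmas.

\subsection{Proof of Theorem \ref{the:worst}}
Put $m=BM$. Lemma \ref{lem:ident} with $\rho=T/\sqrt n$ shows that for every $n\in[1,T/2]$,
\begin{equation}
\label{eq:dichotomy}
\Reg(\cA)>\frac{c_0T}{\sqrt n}\qquad\text{or}\qquad \PP_0[N_x(T)>n]\ge1-\delta\ \text{ for all }x .
\end{equation}

\paragraph{Part (i).}
Take $n=4T/K$. The second alternative contradicts $\sum_xN_x(T)\le2T$, so $\Reg(\cA)>c_0\sqrt{KT}/2$.

\paragraph{Part (ii).}
Let $D=\lfloor K/(16m)\rfloor\ge K/(32m)$ and $n=(T/D)^{2/3}\in[1,T/2]$.
The first alternative in \eqref{eq:dichotomy} gives $\Reg(\cA)>c_0D^{1/3}T^{2/3}$, which suffices. So assume the second.

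Fix a run on $\boldsymbol 0$, and join two distinct arms by an edge if they ever duel.
There are at most $BK$ reads, and each brings fewer than $M$ new pairs together in memory. Hence there are at most $mK$ edges.
Call an arm \emph{light} if its degree is at most $K/4$.
At most $8m\le K/8$ arms are not light, so
\begin{equation}
\label{eq:light}
\E_0\sum_{x\text{ light}}N_x(T)\ge n\Big((1-\delta)K-\frac K8\Big)\ge\frac{3nK}4 .
\end{equation}

Draw $(u,V)$ from $\mathcal D^{\textnormal{hidden}}_D$ independently of this run.
Couple the run on the new instance with the run on $\boldsymbol 0$ by using the same internal randomness and the same outcomes on tied pairs.
If no edge joins $u$ to $V$, the two runs coincide, and the realized regret is at least $\frac14\sum_{x\in V}N_x(T)$.

Fix a light arm $x$ and condition on $x\in V$, an event of probability $D/K$.
Then $u$ is uniform on $\cK\setminus\{x\}$, so it is adjacent to $x$ with probability at most $1/3$.
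List the other members of $V$ in random order. Each forms with $u$ a uniformly random pair avoiding $x$, which is an edge with probability at most $mK/\binom{K-1}2\le3m/K$.
So the runs coincide with conditional probability at least $1-\frac13-\frac{3mD}K\ge\frac13$.
Together with \eqref{eq:light}, this gives
\[
\Reg(\cA)\ge\frac14\cdot\frac DK\cdot\frac13\cdot\frac{3nK}4=\frac{D^{1/3}T^{2/3}}{16}.
\]

\paragraph{Part (iii).}
Let $\rho=T^{\alpha_r}/2\ge1$ and suppose that $\Reg(\cA)\le c_0\rho$. We show that $m\ge rK/32$.
Define
\[
n_0=1,\qquad n_p=\rho\sqrt{n_{p-1}}=\rho^{2-2^{1-p}} .
\]
This sequence is nondecreasing, and $n_{r+1}=\rho^{1/\alpha_r}\le T/2$.
Hence Lemma \ref{lem:ident} applies to $n=n_p$ for each $p\le r$.

Consider the run on $\boldsymbol 0$.
Let $\tau_p$ be the first $t$ at which at least $K/4$ arms have $N_x(t)>n_p$, and let $\tau_p=T$ if there is none.
Then $\tau_0\le\tau_1\le\cdots\le\tau_r$.
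Put $X_p=\{x:N_x(\tau_p)>n_p\}$.
A round involves at most two arms, so $|X_p|<K/4+2$.
If $|X_p|<K/4$, then more than $3K/4$ arms have $N_x(T)\le n_p$.
By Lemma \ref{lem:ident} and Markov's inequality, this has probability at most $4\delta/3$.

Fix $p\in[r]$. Call an ordered pair $(u,x)$ \emph{exceptional} if the event of Lemma \ref{lem:detect} occurs for it with $n=n_{p-1}$.
The expected number of exceptional pairs is at most $\delta K^2$.
Suppose $x\in X_p$, $u\notin X_{p-1}\cup\{x\}$, and $(u,x)$ is not exceptional. Then
\[
N_{ux}(\tau_{p-1})\le N_u(\tau_{p-1})\le n_{p-1}<N_{ux}(\tau_p),
\]
so $u$ duels $x$ in some round of $(\tau_{p-1},\tau_p]$.
Since $K\ge16$, the expected number of unordered pairs that duel in this interval is at least
\[
\frac12\left[\Big(1-\frac{4\delta}3\Big)\frac K4\Big(\frac{3K}4-3\Big)-\delta K^2\right]\ge\frac{K^2}{16}.
\]
At most $M^2/2\le K^2/32$ pairs are together in memory in round $\tau_{p-1}$, and each later read adds fewer than $M$.
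The expected number of reads between rounds $\tau_{p-1}$ and $\tau_p$ is therefore at least $K^2/(32M)$.
Summing over $p$ gives $BK\ge rK^2/(32M)$, as claimed.

\section{Proof of Linear Lower Bound}
\label{app:linear}
We prove Theorem \ref{the:linear}.
Put $m=BM$, and let $q$ be the power of two with $8m\le q<16m$. Then $2q^2\le K$.

Take two copies of $\mathbb F_q^2$ as the left and right vertices of a bipartite graph.
Join a left vertex $(a_1,a_2)$ to a right vertex $(b_1,b_2)$ if $a_2+b_2=a_1b_1$.
Fix $Z\subset\mathbb F_q$ with $|Z|=q/2$. Direct the edge from left to right if $a_1+b_1\in Z$, and from right to left otherwise.

Every vertex has exactly one neighbor with each first coordinate, so it has $q/2$ in-neighbors.
A common neighbor of two distinct left vertices must satisfy $a_2-a_2'=(a_1-a_1')b_1$, so there is at most one.
The same holds for two distinct right vertices.

\begin{framed}
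\noindent\textbf{Distribution $\mathcal D^{\textnormal{plane}}_q$.}
\begin{enumerate}
\item Split the arms into $2q^2$ classes, one for each vertex, each of size at least $K/(4q^2)$. All left arms precede all right arms in the stream.
\item Write $u\to x$ if an edge leads from the class of $u$ to the class of $x$. Let $H(u,x)=\frac12=-H(x,u)$ if $u\to x$, and let all other entries of $\boldsymbol H$ be $0$.
\item Choose an arm $z$ uniformly at random. Obtain $\bG_z$ from $\boldsymbol H$ by turning every pair $u\to z$ into a tie. The winner is $z$.
\end{enumerate}
\end{framed}

Run the algorithm on $\boldsymbol H$. This matrix has no winner, but the run is well defined and obeys the limits on memory and passes.
Call a read a \emph{crossing} if it reads the first left arm or the first right arm of a pass.
Let $Q$ be the set of arms that are in memory just before some crossing, so $|Q|\le2m$.
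If a left arm and a right arm are together in memory, the one that has been there longer was present just before a crossing.
Hence every duel between the two sides involves an arm of $Q$.

Call $z$ \emph{unexposed} if $z\notin Q$ and no $u\in Q$ has $u\to z$.
For such a $z$, the run never duels a pair on which $\boldsymbol H$ and $\bG_z$ differ.
Couple the runs by using the same internal randomness and the same outcomes on all other pairs. The run on $\bG_z$ then coincides with the run on $\boldsymbol H$.

Fix any arm $x$, and consider the $q/2$ classes with an edge into the class of $x$.
We claim that each $u\in Q$ exposes arms in at most one of them.
\begin{itemize}
\item If $u$ is on the side opposite to $x$, the only arm on that side that it exposes is itself.
\item If $u$ is in the class of $x$, it exposes none of them, because every edge has a single direction.
\item If $u$ is in another class on the side of $x$, the two classes have at most one common neighbor.
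\end{itemize}
So at least $q/2-2m\ge q/4$ of these classes are entirely unexposed.
They contain at least $K/(16q)$ arms $z$, and $x$ has gap $\frac12$ in $\bG_z$ for each of them.

Apply this to $x=x_t$ for every round $t$ of the run on $\boldsymbol H$, and average over $z$:
\[
\Reg(\cA)\ge\frac1K\sum_z\Reg(\cA,\bG_z)\ge\frac1K\cdot T\cdot\frac K{16q}\cdot\frac14\ge\frac T{1024\,m}.
\]

\section{Algorithm and Proof of Upper Bound}
\label{app:ub}

\subsection{Algorithm Description}
The algorithm has a depth $d$ and an accuracy $\epsilon\in[1/T,1]$. Put
\[
b=2^d,\qquad\kappa=T^{1/b},\qquad L=4\ln T,\qquad \epsilon_p=\epsilon^{(1-2^{-p})/(1-2^{-d})}\quad(0\le p\le d).
\]
Note that $2\le b\le T$.
The accuracies decrease from $\epsilon_0=1$ to $\epsilon_d=\epsilon$, and for $1\le p\le d$,
\begin{equation}
\label{eq:schedule}
\frac{\epsilon_{p-1}}{\epsilon_p^2}=\epsilon^{-1-1/(b-1)}\le\frac{\kappa^2}\epsilon .
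\end{equation}

\paragraph{Tests and batches.}
A \emph{test} of two distinct arms $u,x$ at precision $\gamma\in(0,1]$ duels them $\lceil8L/\gamma^2\rceil$ times and forms the empirical estimate $\hat G(u,x)=-\hat G(x,u)$.
We say that $u$ \emph{defeats} $x$ if $\hat G(u,x)>3\gamma/4$.
Every exploration batch is a list of tests.
Its \emph{width} is the least size of a set that contains an arm of every test. The width is always at most $K$.

\paragraph{Sweeps.}
The algorithm maintains a set $\cS$ of \emph{active} arms, which starts as $\cK$ and only shrinks.
For a distribution $\bpi$ on $\cK$ and $\theta\in(0,1]$, the batch $\Sweep(\bpi,\theta)$ is defined as follows.
Draw \emph{probes} $h_1,\ldots,h_{\lfloor1/\theta\rfloor}$ independently from $\bpi$.
For each $i$ such that $h_i$ is active, test $h_i$ against every other active arm at precision $i\theta$.
A few precise probes detect small margins that are common, and many cheap probes detect large margins that are rare.

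\paragraph{Pruning.}
For a nonnegative vector $\bw$, define its \emph{active gap}
\[
\Phi(\bw)=\sum_{x\in\cS}w_x\Delta_x .
\]
For fixed $\bw$, this can only decrease with time.
The procedure $\Prune_p(\bpi)$ in Algorithm \ref{alg:prune} reduces $\Phi(\bpi)$ to $\epsilon_p$ in expectation.
It rewards the arms that defeat probes, so the weight of $x^*$ grows as long as the active gap is large.
An elimination sweep before each reward keeps the total weight bounded, so this growth must stop.
The recursive call ensures that probes drawn from the current weights are cheap to play.
Inactive arms keep their weights.

\begin{algorithm}[ht]
\caption{$\Prune_p(\bpi)$}
\label{alg:prune}
\begin{algorithmic}[1]
\STATE If $p=0$, return.
\STATE $\bw\leftarrow\bpi+\bnu_{\cK}$, \ $\theta\leftarrow\epsilon_p/(8L)$, \ $\theta'\leftarrow\theta/(6b\kappa)$
\FOR{$j=1,\ldots,3b$}
\STATE $\bar\bw\leftarrow\bw/\|\bw\|$. Call $\Prune_{p-1}(\bar\bw)$.
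\STATE \emph{Elimination:} run $\Sweep(\bar\bw,\theta')$, then remove from $\cS$ every arm defeated by a probe.
\STATE \emph{Reward:} run $\Sweep(\bar\bw,\theta)$, then set $w_u\leftarrow\kappa w_u$ for every arm $u$ that defeated at least one probe.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In a test of $h_i$ against $u$, the probe is $h_i$, and only $u$ can be removed or rewarded as a result of that test.

The procedure $\Draw(U)$ in Algorithm \ref{alg:draw} either returns an arm of $U$ with small expected gap, or eliminates all of $U$.

\begin{algorithm}[ht]
\caption{$\Draw(U)$}
\label{alg:draw}
\begin{algorithmic}[1]
\WHILE{$U\cap\cS\ne\emptyset$}
\STATE $W\leftarrow U\cap\cS$. Call $\Prune_d(\bnu_W)$.
\STATE If $|W\cap\cS|\ge|W|/\kappa$, return a uniformly random arm of $W\cap\cS$.
\ENDWHILE
\STATE Return $\bot$.
\end{algorithmic}
\end{algorithm}

\paragraph{Certification.}
Pruning to accuracy $\epsilon$ uses width about $1/\epsilon$.
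If width $\sqrt K$ is available, Algorithm \ref{alg:main} can go further and find an arm with a much smaller gap $\gamma$.
It collects the set $U$ of arms that defeat its candidate and tries to eliminate all of them.
If it succeeds, the candidate is $\gamma$-optimal.
Otherwise a survivor is beaten by far fewer arms, and becomes the next candidate.

\begin{algorithm}[ht]
\caption{Multi-Pass Prune and Certify}
\label{alg:main}
{\bfseries Input:} horizon $T$, depth $d$, accuracy $\epsilon$, and whether certification is on
\begin{algorithmic}[1]
\STATE $\cS\leftarrow\cK$, \ $\gamma\leftarrow(K\epsilon/T)^{1/3}$, \ $v\leftarrow\Draw(\cK)$. If $v=\bot$, set $v\leftarrow1$.
\IF{certification is on}
\FOR{$j=1,\ldots,b+1$}
\STATE \label{line:column} Test $v$ against every other active arm at precision $\gamma$. Let $U$ be the set of arms that defeat $v$.
\STATE If $U=\emptyset$, break. Otherwise call $\Prune_d(\bnu_U)$.
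\STATE \label{line:sample} Draw $s=\lceil\kappa LK/|U|\rceil$ probes independently from $\bnu_{\cK}$. Test each active probe against every other arm of $U\cap\cS$ at precision $\gamma/2$. Then remove from $\cS$ the arms of $U$ defeated by a probe.
\STATE $v'\leftarrow\Draw(U)$. If $v'=\bot$, break. Otherwise $v\leftarrow v'$.
\ENDFOR
\ENDIF
\STATE Duel $v$ with itself in all remaining rounds.
\end{algorithmic}
\end{algorithm}

If round $T$ is reached during exploration, the algorithm stops there.

\subsection{Theoretical Analysis}
We first convert batches into passes.

\begin{lemma}
\label{lem:passes}
A batch of width $s$ can be carried out in at most $2+4s/M$ passes.
\end{lemma}
\begin{proof}
Split a covering set of size $s$ into groups of at most $M-1$ arms.
For each group, use one pass to load it. Use a second pass to bring every other arm into the free slot and perform the outstanding tests that involve the group.
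This takes $2\lceil s/(M-1)\rceil\le2+4s/M$ passes.
\end{proof}

By Hoeffding's inequality, a test at precision $\gamma$ has $|\hat G-G|>\gamma/4$ with conditional probability at most $2e^{-L}=2T^{-4}$.
Define the \emph{ideal run} by projecting every estimate onto $[G-\gamma/4,G+\gamma/4]$ and letting exploration finish regardless of the horizon.
At most $T$ tests fit in $T$ rounds, so the real and ideal runs agree for $T$ rounds except with probability $2T^{-3}$.
Therefore
\begin{equation}
\label{eq:ideal}
\Reg(\cA,\bG)\le\E[\text{regret of all tests}]+T\,\E[\Delta_v]+1,
\end{equation}
where $v$ is the final candidate and the expectations refer to the ideal run.

From now on all probabilistic statements concern the ideal run. In it, every test at precision $\gamma$ satisfies
\begin{equation}
\label{eq:test}
G(u,x)>\gamma\ \Longrightarrow\ u\text{ defeats }x\ \Longrightarrow\ G(u,x)>\gamma/2 .
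\end{equation}
In particular, $x^*$ is always active.
Our bounds on the number and width of batches do not use \eqref{eq:test}, so they hold in the real run too.
We write $O^*(\cdot)$ to hide a factor $2^{O(d^2)}(\kappa L)^{O(1)}$.
The next three lemmas need only $1\le K\le T$ and $T\ge16$.

\begin{lemma}
\label{lem:probe}
Let $f:\cK\to[0,1]$ have mean $a$ under $\bpi$. The probes of $\Sweep(\bpi,\theta)$ satisfy
\[
\PP[f(h_i)\le i\theta\text{ for all }i]\le e^{1-a/\theta}.
\]
\end{lemma}
\begin{proof}
For $z\in[0,1]$, at least $z/\theta-1$ indices $i\in[\lfloor1/\theta\rfloor]$ satisfy $z>i\theta$.
Hence $\sum_i\PP[f(h_i)>i\theta]\ge a/\theta-1$. The claim follows from independence and $1-y\le e^{-y}$.
\end{proof}

\begin{lemma}
\label{lem:prune}
Condition on any history at a call of $\Prune_p(\bpi)$.
\begin{enumerate}
\item[(a)] When the call returns, $\E[\Phi(\bpi)]\le\epsilon_p$.
\item[(b)] The call makes at most $(9b)^p$ sweeps, including those of recursive calls. Each has width at most $48b\kappa L/\epsilon$ and expected regret $O(b^2\kappa^4L^3K/\epsilon)$.
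\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are trivial for $p=0$. Let $p\ge1$, and assume them for $p-1$.

\emph{Step 1: the total weight stays bounded.}
Fix an iteration, and condition on the history before its elimination sweep.
Let $\cS$ and $\cS'$ be the active sets before and after that sweep. For $x\in\cS$, put
\[
a_x=\sum_{u\in\cS}\bar w_u\,G(u,x)_+ .
\]
By \eqref{eq:test} and Lemma \ref{lem:probe} with $f(h)=\mathbf 1\{h\in\cS\}\,G(h,x)_+$, we have $\PP[x\in\cS']\le e^{1-a_x/\theta'}$.

In the reward sweep, $u$ can defeat the probe $h_i=x$ only if $u,x\in\cS'$ and $G(u,x)>i\theta/2$.
At most $2G(u,x)_+/\theta$ indices $i$ satisfy this inequality.
The probes of this sweep are independent of $\cS'$, so a union bound gives
\[
\E\sum_{u\text{ rewarded}}\bar w_u\le\frac2\theta\sum_{x\in\cS}\bar w_x\,a_x\,\PP[x\in\cS']\le\frac2\theta\max_{a\ge0}\,ae^{1-a/\theta'}=\frac{2\theta'}\theta=\frac1{3b\kappa}.
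\]
Each iteration thus multiplies $\E\|\bw\|$ by at most $1+1/(3b)$.
The initial total weight is $2$, so the final weights satisfy
\begin{equation}
\label{eq:weight}
\E\|\bw^{\textnormal{end}}\|\le2e\le6 .
\end{equation}

\emph{Step 2: the active gap becomes small.}
Let $\phi_j$ be the value of $\Phi(\bar\bw)$ at the start of the $j$-th reward sweep.
Apply Lemma \ref{lem:probe} with $f(h)=\Delta_h$ for active $h$ and $f(h)=0$ otherwise.
By \eqref{eq:test}, if $\phi_j>L\theta$, then $x^*$ fails to be rewarded in iteration $j$ with conditional probability at most $eT^{-4}$.

If $x^*$ is rewarded in all $3b$ iterations, its final weight is at least $\kappa^{3b}/K\ge T^2$.
By \eqref{eq:weight}, this has probability at most $6T^{-2}$. Hence
\[
\PP[\phi_j>L\theta\text{ for all }j]\le3be\,T^{-4}+6T^{-2}\le7T^{-2}.
\]
Throughout the call, $\bpi\le\bw\le\bw^{\textnormal{end}}$ entrywise.
So if $\phi_j\le L\theta$ for some $j$, the final value of $\Phi(\bpi)$ is at most $L\theta\|\bw^{\textnormal{end}}\|$.
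In any case it is at most $\frac12$. Since $\epsilon_p\ge1/T$ and $T\ge16$,
\[
\E[\Phi(\bpi)]\le6L\theta+\frac7{2T^2}\le\frac{3\epsilon_p}4+\frac{\epsilon_p}4 .
\]
This proves (a).

\emph{Step 3: the cost.}
The number of sweeps is at most $3b\,((9b)^{p-1}+2)\le(9b)^p$.
The sweeps inside recursive calls are covered by induction, so consider one of the others.
Its width is at most $1/\theta'=48b\kappa L/\epsilon_p$.

Let $\ell_i$ be the number of duels in a test with the $i$-th probe. Then $\sum_i\ell_i\le\sum_{i\ge1}9L/(i\theta')^2\le15L/\theta'^2$.
Given the history before the sweep, its expected regret is at most
\[
\sum_i\ell_i\cdot K\cdot\frac{\Phi(\bnu_{\cK})+\Phi(\bar\bw)}2\le\frac{15LK}{\theta'^2}\,\Phi(\bw),
\]
because $\bnu_{\cK}\le\bw$ and $\bar\bw\le\bw$.
The weights have not changed since the preceding call of $\Prune_{p-1}(\bar\bw)$.
Part (a) for $p-1$ and \eqref{eq:weight} therefore give $\E[\Phi(\bw)]\le\epsilon_{p-1}\E\|\bw\|\le6\epsilon_{p-1}$.
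The expected regret of the sweep is thus $O(b^2\kappa^2L^3K\epsilon_{p-1}/\epsilon_p^2)$, and \eqref{eq:schedule} gives (b).
\end{proof}

\begin{lemma}
\label{lem:draw}
Condition on any history at a call of $\Draw(U)$, and let $v$ be its result.
The call invokes $\Prune_d$ at most $b$ times, and $\E[\Delta_v\mathbf 1\{v\ne\bot\}]\le b\kappa\epsilon$.
If $v=\bot$, then $x^*\notin U$.
\end{lemma}
\begin{proof}
An iteration that does not return shrinks $U\cap\cS$ by a factor of more than $\kappa$.
Since $\kappa^b=T\ge K$, there are at most $b$ iterations.
An iteration that returns an arm picks it uniformly from a set with average gap at most $\kappa\Phi(\bnu_W)$.
By Lemma \ref{lem:prune}(a), each iteration contributes at most $\kappa\epsilon$ to the expectation.
Finally, $v=\bot$ means that no arm of $U$ is active, whereas $x^*$ is always active.
\end{proof}

\begin{lemma}
\label{lem:main}
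Algorithm \ref{alg:main} uses $2^{O(d^2)}$ batches.
\begin{enumerate}
\item[(a)] With certification off, the widths sum to $O^*(\min\{K,1/\epsilon\})$, and $\Reg(\cA)=O^*(K/\epsilon+\epsilon T)$.
\item[(b)] With certification on, the widths sum to $O^*(1/\epsilon+\sqrt K)$, and $\Reg(\cA)=O^*(K/\epsilon+(K\epsilon)^{1/3}T^{2/3})$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $O(b^2)$ calls of $\Prune_d$ and $O(b)$ other batches.
By Lemma \ref{lem:prune}(b), these calls make $2^{O(d^2)}$ sweeps, with total width $O^*(\min\{K,1/\epsilon\})$ and total expected regret $O^*(K/\epsilon)$.
Part (a) now follows from \eqref{eq:ideal} and Lemma \ref{lem:draw}.

For part (b), the batch in line \ref{line:column} has width at most $1$.
The batch in line \ref{line:sample} has width at most $\min\{|U|,s\}\le\sqrt{2\kappa LK}$, because $s|U|\le2\kappa LK$.

Next we bound the regret of these two batches in one iteration.
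The algorithm begins with a call of $\Prune_d(\bnu_{\cK})$, so $\E[\Phi(\bnu_{\cK})]\le\epsilon$ at all later times.
Line \ref{line:column} has regret $O(LK\gamma^{-2}(\Delta_v+\Phi(\bnu_{\cK})))$.
Since $v$ was returned by $\Draw$, its expectation is $O^*(K\epsilon/\gamma^2)$.
Given the history, line \ref{line:sample} has expected regret
\[
O\big(L\gamma^{-2}\,s|U|\,(\Phi(\bnu_U)+\Phi(\bnu_{\cK}))\big).
\]
It follows a call of $\Prune_d(\bnu_U)$, so this too has expectation $O^*(K\epsilon/\gamma^2)$.

It remains to bound the gap of the final candidate.
If the loop ends with a break, then $x^*\notin U$.
Either $v=x^*$, or $x^*$ was tested against $v$ and did not defeat it. In both cases $\Delta_v\le\gamma$.

To see that a break is likely, consider line \ref{line:sample}.
Suppose $u\in U\cap\cS$, and more than $|U|/\kappa$ active arms $x$ have $G(x,u)>\gamma/2$.
The probes miss all these arms with probability at most $\exp(-s|U|/(\kappa K))\le T^{-4}$. Otherwise $u$ is eliminated.
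By a union bound, except with probability $bK\,T^{-4}\le T^{-2}$, every such $u$ is eliminated in each of the first $b$ iterations.

On this event, the next candidate is a survivor, so by \eqref{eq:test} the next set $U$ has size at most $|U|/\kappa$.
The first set has size less than $K\le\kappa^b$, so the loop breaks by iteration $b+1$.
Hence $\E[\Delta_v]\le\gamma+T^{-2}$.
Since $K\epsilon/\gamma^2=\gamma T=(K\epsilon)^{1/3}T^{2/3}$, part (b) follows from \eqref{eq:ideal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:upper}]
Put $m=BM$, and let $\Lambda_0\ge1$ bound the factors hidden by $O^*$ in Lemma \ref{lem:main}.
By Lemma \ref{lem:passes}, an exploration with $n$ batches of total width $s$ takes at most $1+2n+4s/M$ passes, including one to load the final candidate.
For $c$ large enough, $1+2n\le\Gamma/2\le B/2$ and $\Lambda\ge16\Lambda_0^2$.
So it suffices to keep the total width at most $m/8$.

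For the first two bounds, take $\epsilon=\max\{\sqrt{K/T},\,16\Lambda_0/m\}$.
If $\epsilon>1$, the first bound exceeds $T$ and the hypothesis of the second fails. So assume $\epsilon\le1$.

With certification off, the total width is at most $\Lambda_0/\epsilon\le m/16$, and the regret is at most $\Lambda_0(2\sqrt{KT}+16\Lambda_0T/m)$.

If $m\ge\Lambda\sqrt K$, turn certification on. The total width is at most $m/16+\Lambda_0\sqrt K\le m/8$, and the regret is at most $\Lambda_0(2\sqrt{KT}+(16\Lambda_0K/m)^{1/3}T^{2/3})$.

If $m\ge\Lambda K$, take $\epsilon=\sqrt{K/T}$ with certification off. The total width is at most $\Lambda_0K\le m/8$, and the regret is at most $2\Lambda_0\sqrt{KT}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:instance}]
The algorithm has stages $j=1,\ldots,b$.
Stage $j$ treats the current active set as the whole set of arms, and calls $\Draw$ on it with accuracy $\epsilon=\kappa^{-j}\in[1/T,1]$.
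The arm returned by the last stage is played against itself in all remaining rounds.
If a stage returns $\bot$, which never happens in the ideal run, arm $1$ is played instead.
There are $2^{O(d^2)}$ batches, each of width at most $K$, so the claim about passes follows from Lemma \ref{lem:passes}.

Put $\Psi=\sum_{x\ne x^*}1/\Delta_x$, and let $K_j$ be the number of active arms after stage $j$. Note that $K_0=K\le\Psi$.
Stage $j$ makes no duel if $K_{j-1}=1$. Otherwise, by Lemmas \ref{lem:prune} and \ref{lem:draw}, its conditional expected regret is $O^*(K_{j-1}\kappa^j)$.

Let $\bar\Delta_j$ be the average gap of the active arms after stage $j$.
The stage returns a uniformly random active arm, so Lemma \ref{lem:draw} gives $\E[\bar\Delta_j]\le b\kappa^{1-j}$.
If $K_j\ge2$, the Cauchy--Schwarz inequality over the active arms other than $x^*$ gives
\[
K_j^2/4\le(K_j-1)^2\le\Psi K_j\bar\Delta_j .
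\]
Hence $\E[K_j\mathbf 1\{K_j\ge2\}]\le4\Psi b\kappa^{1-j}$, and every stage has expected regret $O^*(\Psi)$.
The remaining rounds cost at most $T\,\E[\bar\Delta_b]\le b\kappa$. Now apply \eqref{eq:ideal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:pairs}]
Let $\epsilon=T^{\alpha_r-1}$ and $\epsilon_p=\epsilon^{(1-2^{-p})/(1-2^{-r})}$ for $0\le p\le r$.
Then $\epsilon_{p-1}/\epsilon_p^2=T^{\alpha_r}$ for all $p\in[r]$.
In batch $p$, test all active pairs at precision $\epsilon_p$ and eliminate every defeated arm.
After batch $r$, play an active arm against itself, or any arm if none is active.
By Lemma \ref{lem:passes}, this takes at most $1+r(2+4K/M)\le7rK/M$ passes.

In the ideal run, $x^*$ stays active, so all active arms are $\epsilon_p$-optimal after batch $p$.
By \eqref{eq:ideal}, the regret is
\[
O\Big(K^2L\sum_{p=1}^r\frac{\epsilon_{p-1}}{\epsilon_p^2}+\epsilon_rT\Big)=O(rK^2T^{\alpha_r}\log T).\qedhere
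\]
\end{proof}

\end{document}
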